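# On the Origin of the MIA Gap: Private Discriminators Forget What Their Generators Memorize

Claude

*Autonomous unpublished manuscript*

## Abstract

Membership inference attacks (MIAs) are less successful on private GANs than on private diffusion models, and this has been read as a structural advantage of GANs. The measurements are made on the discriminator, however, while the released model is the generator. We prove that the two can lie at opposite extremes.

Take any smooth discriminator with bounded features and a linear output layer. Train it by noisy gradient flow with weight decay against any slowly moving generator, and suppose the mean logit gap between real and generated data is small compared with the noise temperature. Under the Wasserstein loss, the law of *all* its weights is then close to the Gaussian initialization, whatever the dataset, while the generator matches the training set. Under the logistic loss, the logit attack has AUC close to 1/2. The bounds are polynomial and need neither convexity nor mixing. They rest on a new functional inequality with a universal constant.

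For a multiplicative-weights generator the hypotheses hold automatically. At a fixed privacy budget, that generator can leak a constant advantage while the discriminator leaks $O(1/m)$ on $m$ records. We also give GANs and diffusion models that release identically distributed models, for which the usual audit finds none of the leakage of the first and all of the leakage of the second.

## Introduction

Generative models trained on sensitive data are usually protected by DP-SGD (Abadi et al. 2016) and audited by membership inference. These audits consistently favor GANs over diffusion models. Carlini et al. (2023) observed this without privacy, and Olagoke, Vadhan, and Neel (2023) asked whether the apparent privacy of GANs is real or reflects weak attacks.

Sebag et al. (2025) found that the gap survives private training. Their private GANs have attack AUC between 0.48 and 0.53, and their diffusion models reach 0.60. They attribute the difference to the greater stability of adversarial training.

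Their stability bound and their attack both concern the discriminator. For a diffusion model, the attacked network is also the released one. For a GAN it is not. This leaves a prior question: *what does a noisily trained discriminator retain about its data?*

We show that it can retain nothing, precisely because the generator has absorbed the data. One part of this is classical: the optimal discriminator is constant when the generator equals the data (Goodfellow et al. 2014). That fact says little about a trained network, which may sit in a metastable state of a nonconvex landscape and store records in hidden weights for an exponentially long time. Our main inequality shows that, under the Wasserstein loss, every such state separates real from generated data on average. A generator that closes this one scalar gap therefore erases the whole discriminator (Theorem 1).

We then locate the leakage. For every architecture that separates distributions, the generator can attain the composition bound up to a constant (Theorem 2). In two solvable settings, one of them discrete DP-SGD at any budget, a GAN and a diffusion model release the same model and receive opposite audits (Theorem 3 and Property 2).

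## Background and Related Work

**Notations.** The dataset $S=(x_1,\dots,x_m)\in\mathcal X^m$ has empirical distribution $P_S$. It is fixed, and expectations are over the randomness of training. Adjacent datasets differ by replacing one record. We write $\gamma$ for the standard Gaussian in any dimension and $\operatorname{avg}_t f=\frac1T\int_0^Tf(t)\,dt$. The letter $\beta$ denotes an inverse temperature.

### Membership Inference Attacks

**Definition 1 (Advantage).** The advantage of an output $O$ on datasets $S,S'$ is
$$\mathrm{ADV}(O)=\mathrm{TV}\big(\mathrm{law}_S(O),\mathrm{law}_{S'}(O)\big).$$

This is the largest difference between true and false positive rates over all tests. Its maximum over adjacent pairs bounds the advantage of Yeom et al. (2018).

Discriminator attacks go back to Hayes et al. (2019), and Chen et al. (2020) found that releasing the discriminator is especially risky. Lin, Sekar, and Fanti (2021) bound the leakage of a limited number of generated samples. We study the whole generated distribution.

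### Private GAN Training

The discriminator is $D_\psi(x)=\langle w,\phi_v(x)\rangle$, with weights $\psi=(w,v)\in\mathbb R^p$. The body $\phi_v$ is any network satisfying
$$|\phi_v(x)|\le1,\qquad \|\nabla_v\phi_v(x)\|\le L,$$
with bounded continuous second derivatives in $v$. All layers are trained. Against a generated distribution $Q$, define the logit gap and the objective by
$$V(Q,\psi)=\mathbb E_{P_S}D_\psi-\mathbb E_QD_\psi,\qquad J(Q,\psi)=V(Q,\psi)-\mathbb E_{P_S}\chi(D_\psi)-\mathbb E_Q\chi(D_\psi).$$
The Wasserstein loss is $\chi=0$. The choice $\chi(u)=2\log\cosh(u/2)$ gives twice the logistic objective, plus a constant.

We study the small-step limit of full-batch DP-SGD with weight decay and inactive clipping:
$$d\psi_t=\big(\beta\nabla_\psi J(Q_t,\psi_t)-\psi_t\big)dt+\sqrt2\,dB_t,\qquad\psi_0\sim\gamma.\tag{1}$$
The generator $Q_t$ is any progressively measurable process of distributions, so its architecture and optimizer are arbitrary. We write $\mathcal F_t$ for the history up to time $t$.

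Put $M=\sqrt p+4\beta$ and $N=M(1+4\beta L)$. We have $|V|\le2|w|$, $|J|\le4|w|$, $|\nabla_wJ|\le4$ and $|\nabla_vJ|\le4L|w|$. The process $\psi_t$ is a stationary Ornstein–Uhlenbeck process plus $\int_0^te^{s-t}\beta\nabla J\,ds$. Hence
$$\|w_t\|_{L^2}\le M,\quad\|w_t\|_{L^4}\le2M,\quad\|\beta\nabla J\|_{L^2}\le N-\sqrt p,\quad\|\psi_t\|_{L^2}\le N.\tag{2}$$

Let $r_Q(v)=\mathbb E_{P_S}\phi_v-\mathbb E_Q\phi_v$, so that $V=\langle w,r_Q(v)\rangle$. We measure fit to the training set by
$$\mathrm{MMD}^2(P_S,Q)=\mathbb E_{v\sim\gamma}|r_Q(v)|^2.$$
The architecture is *separating* if this distance vanishes only between equal distributions.

### Entropy Methods

Harel et al. (2025) bound the divergence of Langevin dynamics from its initialization by the change in the loss, without mixing. Their objective is fixed, whereas ours reacts to the trajectory. Balasubramanian et al. (2022) show that relative Fisher information becomes small without mixing, and we use that idea. Small Fisher information still allows metastable states, which Lemma 1 must control.

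Slow generators are standard in GAN theory (Heusel et al. 2017), and entropy balances for coupled systems appear in Horowitz and Esposito (2014). A slow variable that flattens the landscape of a fast one is the principle of metadynamics (Laio and Parrinello 2002).

Besides Pinsker's inequality and Girsanov's theorem, our main proofs use three known facts.

**(F1)** If $f$ and $\nabla f$ are in $L^1(\gamma)$, then $\int|f-\int f\,d\gamma|\,d\gamma\le\sqrt{\pi/2}\int|\nabla f|\,d\gamma$ (Pisier 1986). In particular, $\int(f-\int f\,d\gamma)_+\,d\gamma\le\int|\nabla f|\,d\gamma$.

**(F2)** If $d\pi/d\gamma$ is log-concave, then $\mathrm{KL}(\rho\|\pi)\le\frac12\mathbb E_\rho|\nabla\log(d\rho/d\pi)|^2$ (Bakry, Gentil, and Ledoux 2014).

**(F3)** Let $dZ_t=b_t\,dt+\sqrt{2\Sigma}\,dB_t$, with constant $\Sigma\succ0$, adapted $b$ and $\mathbb E\int|b_t|^2dt<\infty$. Suppose the initial law has finite entropy and second moment. Then $Z_t$ has a density $q_t$, and $\xi_t=\nabla\log q_t(Z_t)$ satisfies $\mathbb E\int|\xi_t|^2dt<\infty$. Moreover, $\mathbb E\log q_t(Z_t)$ is absolutely continuous with derivative $\mathbb E\langle\xi_t,b_t-\Sigma\xi_t\rangle$ (Föllmer 1986; see also Bogachev et al. 2015, Ch. 7).

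If $W$ is $C^2$ and its first two derivatives grow at most linearly, (F3), Itô's formula and integration by parts give
$$\frac d{dt}\mathbb E\big[\log q_t(Z_t)-W(Z_t)\big]=\mathbb E\langle\xi_t-\nabla W(Z_t),\,b_t-\Sigma\xi_t\rangle.\tag{3}$$

## Entropy-Based Analysis of MIA Risk in Private GANs

The argument has three parts. We first bound what a discriminator can store in terms of its Fisher information and its logit gap (Lemma 1). We then show that training makes the Fisher information small (Lemma 2). Finally, we combine the two (Theorem 1) and verify the hypotheses for a concrete generator (Corollary 1).

### Linking the Logit Gap to the Law of the Weights

**Lemma 1 (No memory without a logit gap).** Let $U(w,v)=\langle w,\Delta(v)\rangle$ with $\Delta$ bounded and $C^1$. Let $R(w,v)$ be $C^1$, and even and convex in $w$. Let $\rho=\varrho\gamma$ have finite second moment and finite Fisher information. Set
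$$\mathcal I=\mathbb E_\rho|\nabla\log\varrho-\nabla(U-R)|^2,\qquad\mathcal K=\mathcal I+2\,\mathbb E_\rho U.$$
Then $\mathcal K\ge0$, and the following hold.

(a) The law $\rho$ is within total variation $\frac12\sqrt{\mathcal K}$ of a law invariant under $w\mapsto-w$.

(b) If $R=0$, then $\mathbb E_\rho|\Delta|^2\le\mathcal K$ and
$$\mathrm{TV}(\rho,\gamma)\le7\sqrt{\mathcal K}.$$

The constants do not depend on the dimension or on $\Delta$, although Langevin dynamics for $e^U\gamma$ may mix arbitrarily slowly. The idea is that every barrier of $U$ is mirrored, under $w\mapsto-w$, by a well of the same size.

*Proof.* (a) Let $\rho_v$ be the law of $w$ given $v$. Define laws on $w$ by $\pi_v\propto e^{U-R}\gamma$ and $\pi_v^0\propto e^{-R}\gamma$. The second is symmetric, so $\mathbb E_{\pi_v^0}e^U\ge1$ by Jensen's inequality. Therefore
$$\mathrm{KL}(\rho_v\|\pi_v^0)\le\mathrm{KL}(\rho_v\|\pi_v)+\mathbb E_{\rho_v}U.$$
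By (F2), the average of the right side over $v$ is at most $\mathcal K/2$. Thus $\mathcal K\ge0$, and Pinsker's inequality gives (a).

(b) All integrals below are against $\gamma$. Put
$$a^2=\mathbb E_\rho|\nabla_w\log\varrho|^2,\qquad\delta^2=\mathbb E_\rho|\Delta|^2,$$
and split $\mathcal I=\mathcal I_w+\mathcal I_v$ by coordinates. Gaussian integration by parts gives $\mathbb E_\rho U=\mathbb E_\rho\langle\Delta,\nabla_w\log\varrho\rangle$. Expanding $\mathcal I_w$, and using $\mathcal I_w\le2(a^2+\delta^2)$, we obtain
$$\mathcal K=a^2+\delta^2+\mathcal I_v,\qquad\mathcal I\le2\mathcal K.\tag{4}$$
This proves the first claim.

*The output layer.* Let $\bar\varrho(v)=\int\varrho(w,v)\,\gamma(dw)$. Applying (F1) in $w$ gives
$$\int(\bar\varrho-\varrho)_+=\int(\varrho-\bar\varrho)_+\le a.\tag{5}$$

*Reflection.* Write $\check g(w,v)=g(-w,v)$, and set
$$f=\varrho e^{-U},\qquad F=\min(f,\check f).$$
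Since $\check U=-U$, we have $F\le(f\check f)^{1/2}=(\varrho\check\varrho)^{1/2}$, so $\int F\le1$. By symmetry and Cauchy–Schwarz,
$$\int|\nabla F|\le2\int_{\{f\le\check f\}}f\,|\nabla\log f|\le2\int(\varrho\check\varrho)^{1/2}|\nabla\log f|\le2\sqrt{\mathcal I}.$$
Applying (F1) in all coordinates now gives
$$\int(F-1)_+\le2\sqrt{\mathcal I}.\tag{6}$$

*The hidden layers.* Pointwise,
$$\bar\varrho-f\le\bar\varrho-\min(\varrho,\bar\varrho)e^{-|U|}\le(\bar\varrho-\varrho)_++\bar\varrho\,|U|.$$
Since $\int|U|\,\gamma(dw)\le|\Delta(v)|$, it follows that $\int(\bar\varrho-f)_+\le a+\delta$. The same holds for $\check f$, so
$$\int(\bar\varrho-F)_+\le2(a+\delta).\tag{7}$$

Adding (5), (6) and (7), and then using (4),
$$\mathrm{TV}(\rho,\gamma)=\int(\varrho-1)_+\le3a+2\delta+2\sqrt{\mathcal I}\le(\sqrt{13}+2\sqrt2)\sqrt{\mathcal K}\le7\sqrt{\mathcal K}.\qquad\square$$

### Local Equilibrium Against a Moving Generator

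Divide $[0,T]$ into windows of equal length $\tau\ge1$, and let $a(t)$ be the start of the window containing $t$. Let $\omega$ bound the generator's movement within a window, in the sense that for all $t$,
$$\mathbb E|V(Q_t,\psi_t)-V(Q_{a(t)},\psi_t)|\le\omega,\qquad\|\nabla J(Q_t,\psi_t)-\nabla J(Q_{a(t)},\psi_t)\|_{L^2}\le\omega.$$
If the generator is updated only between windows, then $\omega=0$. This corresponds to the fixed-step schedule of Bie, Kamath, and Zhang (2023). Define
$$\bar V=\operatorname{avg}_t\mathbb E\,V(Q_t,\psi_t),\qquad\mathcal E=2\beta\bar V+2\beta\omega+\beta^2\omega^2+\frac{8N^2}{\tau}.\tag{8}$$

For $t\ge a(t)+1$, let $\rho_t$ be the law of $\psi_t$ given $\mathcal F_{a(t)}$. Let $\mathcal I_t$ and $\mathcal K_t$ be the quantities of Lemma 1 for $\rho_t$, with $U=\beta V(Q_{a(t)},\cdot)$ and $U-R=\beta J(Q_{a(t)},\cdot)$. For all other $t$, put $\mathcal K_t=1$.

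**Lemma 2 (Local equilibrium).** $\operatorname{avg}_t\mathbb E\,\mathcal K_t\le\mathcal E$.

*Proof.* See Appendix A. $\square$

### Bound on Membership Advantage

Fix any distribution of non-members. Let $\mathrm{AUC}_t$ be the probability that $D_{\psi_t}$ ranks a random member above a random non-member, with ties counted as one half.

**Theorem 1 (The discriminator forgets).** For every dataset, every architecture as above and every generator process, the following hold.

(i) Under either loss,
$$\operatorname{avg}_t\left|\mathrm{AUC}_t-\tfrac12\right|\le\tfrac12\sqrt{\mathcal E}.$$

(ii) Under the Wasserstein loss,
$$\operatorname{avg}_t\mathrm{TV}\big(\mathrm{law}(\psi_t),\gamma\big)\le7\sqrt{\mathcal E}.$$
Consequently, if $\mathcal E\le\mathcal E_0$ on two datasets, adjacent or not, then $\operatorname{avg}_t\mathrm{ADV}(\psi_t)\le14\sqrt{\mathcal E_0}$.

(iii) Under the Wasserstein loss,
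$$\operatorname{avg}_t\mathbb E\,\mathrm{MMD}^2(P_S,Q_{a(t)})\le\mathcal E/\beta^2+28\sqrt{\mathcal E}.$$

*Proof.* Fix $t\ge a(t)+1$ and condition on $\mathcal F_{a(t)}$. Negating $w$ reverses the ranking, so every symmetric law has AUC $1/2$. By Lemma 1(a), the conditional AUC is within $\frac12\sqrt{\mathcal K_t}$ of $1/2$.

Under the Wasserstein loss, Lemma 1(b) with $\Delta=\beta r_Q$ and $Q=Q_{a(t)}$ gives $\mathrm{TV}(\rho_t,\gamma)\le7\sqrt{\mathcal K_t}$ and $\mathbb E_{\rho_t}|r_Q|^2\le\mathcal K_t/\beta^2$. Hence
$$\mathrm{MMD}^2(P_S,Q)\le\mathcal K_t/\beta^2+7\sqrt{\mathcal K_t}\,\sup_v|r_Q(v)|^2,\tag{9}$$
and the supremum is at most 4.

In the first time unit of a window, $\mathcal K_t=1$ and these bounds are trivial. Now average, using convexity of total variation, Jensen's inequality and Lemma 2. $\square$

The hypothesis concerns one number, $\bar V$, which can be estimated from training logs. The conclusion (ii) covers every white-box attack on the checkpoint, whatever the attacker knows about the data.

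Part (ii) does not extend to the logistic loss. At $Q=P_S$, its equilibrium is proportional to $\exp(-2\beta\,\mathbb E_{P_S}\chi(D_\psi))\gamma$. This law depends on the data, but only through the magnitudes of the logits.

We next remove the hypotheses on $\bar V$ and $\omega$. Let $\mathcal X$ be finite, as it is for quantized images. The *multiplicative-weights generator* is
$$Q_t(x)\propto Q_0(x)\exp\Big(\eta\int_0^tD_{\psi_s}(x)\,ds\Big).\tag{10}$$
This is natural-gradient ascent on $\mathbb E_QD_\psi$. It is also the continuous form of a standard update for private synthetic data (Hardt, Ligett, and McSherry 2012).

**Corollary 1 (Forgetting in polynomial time).** Use (10) with $Q_0$ uniform, $T=\tau^3$ for an integer $\tau$, and $\eta=\tau^{-2}$. For every dataset,
$$\mathcal E\le\Gamma\,T^{-1/3},$$
where $\Gamma$ is polynomial in $p,\beta,L$ and $\log|\mathcal X|$, and does not depend on $m$.

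Suppose also that the loss is Wasserstein and the architecture is separating. At a uniformly random time, as $T\to\infty$, the discriminator's advantage tends to 0. At the same time, rounding $mQ_t$ recovers the multiset of training records with probability tending to 1.

*Proof.* We have $\frac d{dt}\mathbb E_{P_S}\log Q_t=\eta V(Q_t,\psi_t)$, so $\bar V\le\log|\mathcal X|/(\eta T)$. Also $\|\dot Q_t\|_1\le\eta|w_t|$, so by (2) the $L^4$ norm of $\|Q_t-Q_{a(t)}\|_1$ is at most $2\eta\tau M$.

A change of size $e$ in $Q$, measured in $\|\cdot\|_1$, moves $V$ by at most $e|w|$ and $\nabla J$ by at most $2e(1+L|w|)$. By Hölder's inequality we may take $\omega=8\eta\tau M^2(1+L)$. Every term of (8) is then at most a polynomial divided by $\tau$.

For a separating architecture, MMD is a norm on signed measures of total mass zero. By Theorem 1(iii) and the movement bound, $Q_t\to P_S$ in probability. Theorem 1(ii) gives the claim about the discriminator. $\square$

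## Comparing Membership Leakage in DP-GAN and DP-Diffusion

### GANs at a Fixed Privacy Budget

Exact recovery requires an unbounded budget. We now show that the separation between the two networks persists at a bounded one. The logits of $Q$ are the numbers $\theta_x=\log(Q(x)/Q(x_0))$ for $x\ne x_0$, where $x_0\in\mathcal X$ is fixed.

**Theorem 2 (The generator attains the composition bound).** Fix a finite $\mathcal X$ with at least two points, a separating architecture, $\beta>0$ and the Wasserstein loss. There are positive constants $A,c_0,C_0$ with the following property. Let $C_0\le T\le m^2$, and run (10) with $\eta=A/T$ and independent initial logits $\theta_0\sim\mathcal N(0,\eta I)$.

(i) On every adjacent pair, the entire training trajectory has advantage at most $C_0\sqrt T/m$.

(ii) On some adjacent pair,
$$\operatorname{avg}_t\mathrm{ADV}(Q_t)\ge c_0\frac{\sqrt T}m,\qquad\operatorname{avg}_t\mathrm{ADV}(\psi_t)\le\frac{C_0}{\sqrt T}.$$

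*Proof.* See Appendix B. $\square$

By (i), every budget $(\varepsilon,\delta)$ with $\delta>0$ allows $T$ proportional to $m^2$. The generator then has advantage $\Omega(1)$ and the discriminator $O(1/m)$.

### Diffusion Models

Audits of denoisers behave differently. The next statement is essentially due to Sablayrolles et al. (2019).

**Property 1 (The denoising loss is a sufficient statistic).** Let $\ell(\theta,x)\in[0,B]$ be a smooth denoising loss with bounded gradient, for any architecture and noise weighting. Train $\theta$ by (1) with $J=-\mathbb E_{P_S}\ell$. Let $S'$ replace $x$ by $x'$. At equilibrium, thresholding $\ell(\theta,x')-\ell(\theta,x)$ is an optimal attack, and its advantage is at most $\beta B/(2m)$. For time averages, both statements hold up to an additive $O_{\beta,B}(1/T)$.

*Proof.* The equilibrium is proportional to $e^{-\beta\mathbb E_{P_S}\ell}\gamma$. The log-likelihood ratio is therefore $\frac\beta m(\ell(\theta,x')-\ell(\theta,x))$ plus a constant, which gives optimality. Its range has length at most $2\beta B/m$, so Hoeffding's lemma and Pinsker's inequality give the bound. By the Holley–Stroock principle, the KL divergence to equilibrium is at most $\beta B\exp(-2te^{-\beta B})$, whose square root is integrable in $t$. $\square$

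The table collects the advantages at one fixed noise level.

| Attacked object | $m$ fixed, $T\to\infty$ | $T\asymp m^2$, pair of Theorem 2 |
|---|---|---|
| Discriminator | $\to0$ | $O(1/m)$ |
| Denoiser | a constant $\le\beta B/(2m)$ | $O(1/m)$ |
| Generator | $\to1$ | $\Omega(1)$ |

The denoiser's limit is positive unless $\ell(\cdot,x)-\ell(\cdot,x')$ is constant. In the long-training column, an audit of discriminator against denoiser therefore ranks the released models in the wrong order.

### The Same Model with Opposite Audits

The table does not show that GANs are intrinsically worse, since their generator step was chosen small. The next two results compare the families exactly.

Let $\mathcal X\subset\mathbb R^d$ be finite. Let $\Phi:\mathcal X\to\mathbb R^k$ be any feature map with $|\Phi|\le1$, and put
$$Q_\theta(x)\propto e^{\langle\theta,\Phi(x)\rangle},\qquad F_S(\theta)=-\mathbb E_{P_S}\log Q_\theta.$$
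Assume that $\mathbb E_{P_S}\Phi$ is interior to the convex hull of $\Phi(\mathcal X)$. Then $\pi_{S,b}\propto e^{-bF_S}$ is a probability density for each $b>0$.

The GAN uses $D_w=\langle w,\Phi\rangle$, the Wasserstein loss and (10) with $Q_0$ uniform. The diffusion model uses the exact denoiser $\hat x_\theta$ of $Q_\theta$ and the likelihood-weighted loss
$$\ell(\theta,x)=\int_0^\infty\mathbb E_{\epsilon\sim\gamma}|\hat x_\theta(x+\sigma\epsilon,\sigma)-x|^2\,\sigma^{-3}d\sigma.$$
It is trained by $d\theta=-\beta\nabla\mathbb E_{P_S}\ell\,dt+\sqrt2\,dB$.

**Theorem 3 (Equivalence at equilibrium).** For every $\eta>0$, the law of the GAN state $(\theta_t,w_t)$ converges in total variation to $\pi_{S,\beta/\eta}\otimes\gamma$. The law of the diffusion weights converges to $\pi_{S,\beta}$.

*Proof.* Verdú (2010) shows that $\mathrm{KL}(P\|Q)$ is half the integral, over the signal-to-noise ratio $\sigma^{-2}$, of the excess squared error of the $Q$-denoiser on data from $P$. Taking $P=\delta_x$ gives $\ell(\theta,x)=-\log Q_\theta(x)$. Diffusion training is thus Langevin dynamics with invariant law $\pi_{S,\beta}$.

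The GAN equations are
$$d\theta=\eta w\,dt,\qquad dw=(-\beta\nabla F_S(\theta)-w)\,dt+\sqrt2\,dB.$$
This is kinetic Langevin dynamics. The field $(\eta w,-\beta\nabla F_S)$ is divergence-free and conserves $\frac\beta\eta F_S+\frac12|w|^2$, and the remaining terms preserve $\gamma$. So $\pi_{S,\beta/\eta}\otimes\gamma$ is invariant.

Since $\nabla F_S$ is bounded, Girsanov's theorem makes the transition laws of both processes equivalent to nondegenerate Gaussians. By Doob's theorem, a Markov process with mutually equivalent transition laws and an invariant probability converges to it in total variation (Kulik and Scheutzow 2015). $\square$

Related Hamiltonian structure appears in Bailey and Piliouras (2019), and related product laws in Benaïm and Gauthier (2017).

The two methods have the same noise and the same data-dependent drift $\beta\,\mathbb E_{P_S}\Phi$, so an accountant charges them equally. Yet the GAN samples at inverse temperature $\beta/\eta$, which is set by a generator step that the accountant ignores. At $\eta=1$ the released models have the same limiting law. The denoising-loss attack is then optimal, as in Property 1, while the discriminator is independent of the data.

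The same phenomenon occurs exactly for discrete DP-SGD. Let the records satisfy $|x|\le1$, and write $\bar x$ for their mean. Both models generate $\mathcal N(\theta,I)$.

- The GAN has $G_\theta(z)=\theta+z$, $D_w(x)=\langle w,x\rangle$ and the Wasserstein loss. Its discriminator has unit step size and unit weight decay.
- The diffusion model has $\epsilon_\theta(y,\sigma)=\sigma(y-\theta)/(1+\sigma^2)$. For any weighting with finite loss, that loss is a multiple of $|x-\theta|^2$ plus a constant. We scale the multiple to $1/2$.

Both use full batches, exact expectations over $z$ and $\epsilon$, gradient noise $\zeta_t\sim\mathcal N(0,s^2I)$, and step $1/t$ for $\theta$. Only the record-dependent gradient term $\pm x$ is clipped, at norm 1, which leaves it unchanged. After $T$ steps, both are $\mu$-Gaussian DP with $\mu=2\sqrt T/(ms)$ (Dong, Roth, and Su 2022).

**Property 2 (The largest possible audit gap, with no real gap).** The two methods release identically distributed models. The joint law of the discriminators $w_2,\dots,w_T$ does not depend on the data. On some adjacent pair, the denoising-loss attack attains the largest advantage that $\mu$-Gaussian DP allows.

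*Proof.* The GAN updates are $w_t=\bar x-\theta_{t-1}+\zeta_t$ and $\theta_t=\theta_{t-1}+w_t/t$. The diffusion update for $\theta$ is the same. By induction $\theta_t=\bar x+\bar\zeta_t$, where $\bar\zeta_t$ is the mean of $\zeta_1,\dots,\zeta_t$. So $w_t=\zeta_t-\bar\zeta_{t-1}$ for $t\ge2$.

Replacing a unit vector $x$ by $-x$ shifts $\theta_T$ by exactly $\mu$ standard deviations. The likelihood-ratio test thresholds $2\langle x,\theta_T\rangle=\ell(\theta_T,-x)-\ell(\theta_T,x)$. $\square$

## Conclusion

A discriminator audit can fail for the same reason that the generator leaks. Closing the logit gap removes the signal that the audit uses and, under the Wasserstein loss, fits the generator to the training set. An AUC near $1/2$ on the discriminator is therefore not sufficient evidence that a private GAN protects its records better than a diffusion model. The comparison has to be made on the released models.

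Our general results concern continuous-time training with weight decay and without active clipping, and their polynomial factors are large. For a neural generator, smallness of $\beta\bar V$ remains a hypothesis to be checked. We do not claim that the runs of Sebag et al. satisfy it, although their AUC values are consistent with Theorem 1(i). Extending Lemma 1 to clipped updates, which are not gradient fields, remains open.

## Appendix A. Proof of Lemma 2

Fix a window $[a,a+\tau]$ and condition on $\mathcal F_a$. Extend the notation $\rho_t$ to the whole closed window. Write $\bar J=J(Q_a,\cdot)$ and $g_t=\beta\nabla J(Q_t,\psi_t)$.

**Entropy after one time unit.** Draw an independent $\zeta\sim\gamma$. For $0\le s\le1$, set
$$\tilde\psi_s=\psi_{a+s}-(1-s)e^{-s}(\psi_a-\zeta).$$
Then $\tilde\psi_0=\zeta$, $\tilde\psi_1=\psi_{a+1}$, and
$$d\tilde\psi_s=\big(-\tilde\psi_s+g_{a+s}+e^{-s}(\psi_a-\zeta)\big)ds+\sqrt2\,dB_{a+s}.$$
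Compare this with the stationary Ornstein–Uhlenbeck process. By (2), the extra drift has $L^2$ norm at most $(N-\sqrt p)+N+\sqrt p=2N$. Girsanov's theorem and data processing give
$$\mathbb E\,\mathrm{KL}(\rho_{a+1}\|\gamma)\le\tfrac14(2N)^2=N^2.$$
In particular, (F3) applies conditionally on $[a+1,a+\tau]$, almost surely.

**Dissipation.** Let $\mathcal G_t=\mathrm{KL}(\rho_t\|\gamma)-\beta\,\mathbb E_{\rho_t}\bar J$. Apply (3) with $W=\beta\bar J-|\psi|^2/2$. The drift of (1) is $\nabla W+e_t$, where $e_t=g_t-\beta\nabla\bar J(\psi_t)$. Hence
$$\dot{\mathcal G}_t=-\mathcal I_t+\mathbb E\big[\langle\xi_t-\nabla W,e_t\rangle\mid\mathcal F_a\big]\le-\tfrac12\mathcal I_t+\tfrac12\mathbb E\big[|e_t|^2\mid\mathcal F_a\big].$$
We have $\beta\,\mathbb E|\bar J(\psi_t)|\le4\beta M\le N^2$. So $\mathbb E\,\mathcal G_{a+1}\le2N^2$ and $\mathbb E\,\mathcal G_{a+\tau}\ge-N^2$. Integrating gives
$$\int_{a+1}^{a+\tau}\mathbb E\,\mathcal I_t\,dt\le6N^2+\beta^2\omega^2\tau.$$

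**The logit gap.** By the definition of $\omega$ and the bound $\mathbb E|V|\le2M$,
$$\int_{a+1}^{a+\tau}\mathbb E\,V(Q_a,\psi_t)\,dt\le\int_a^{a+\tau}\mathbb E\,V(Q_t,\psi_t)\,dt+\omega\tau+2M.$$

Add $2\beta$ times this inequality to the previous one, and add 1 for the first time unit. The constant terms total $6N^2+4\beta M+1\le8N^2$. Summing over windows and dividing by $T$ gives (8). $\square$

## Appendix B. Proof of Theorem 2

**Part (i).** The generator sees the data only through $\psi$. Replacing one record changes the drift of (1) by at most $2\beta(1+L|w|)/m$. By Girsanov's theorem, Pinsker's inequality and (2), the advantage is at most $\beta(1+LM)\sqrt T/m$.

**Part (ii).** Below, $c$ and $C$ are positive constants depending only on $\mathcal X$, the architecture and $\beta$. They do not depend on $A\ge1$, which is chosen last.

Let $\Phi$ consist of the indicators of the $k=|\mathcal X|-1$ points other than $x_0$. Define $Q_\theta$ and $F_S$ as before Theorem 3. Then (10) reads $\dot\theta=\eta h(\psi)$, where $h_x=D_\psi(x)-D_\psi(x_0)$. Direct differentiation gives
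$$\langle\nabla F_S,h\rangle=-V,\qquad\langle\nabla_\theta V,h\rangle=-\mathrm{Var}_{Q_\theta}(D_\psi)\ge-|w|^2.\tag{11}$$
Let $\nu$ be uniform on $\mathcal X$ and $d_S=\|P_S-\nu\|_1$. Assume for now that $\eta\le1$ and that $d_S$ is below a small constant. Put $\pi=\pi_{S,2\beta/\eta}$.

**Step 1: initial entropy.** We have
$$F_S(\theta)-F_S(0)=\mathrm{KL}(\nu\|Q_\theta)-\langle\theta,\mathbb E_{P_S}\Phi-\mathbb E_\nu\Phi\rangle.$$
The first term is convex and has its minimum 0 at the origin. Its Hessian is positive definite and at most $I$. It therefore lies between $c\min(|\theta|^2,|\theta|)$ and $|\theta|^2/2$. For $d_S\le c/2$, it follows that
$$F_S(\theta)-F_S(0)\ge\tfrac c2\min(|\theta|^2,|\theta|)-\tfrac{d_S^2}{2c},$$
and so
$$\int e^{-2\beta(F_S-F_S(0))/\eta}\,d\theta\le C\eta^{k/2}e^{Cd_S^2/\eta}.$$
Also $\mathbb E[F_S(\theta_0)-F_S(0)]\le k\eta/2$, and $\theta_0$ has entropy $\frac k2\log(2\pi e\eta)$. The powers of $\eta$ cancel, leaving
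$$\mathcal H_0:=\mathrm{KL}(\mathrm{law}(\theta_0)\|\pi)\le C(1+d_S^2/\eta).\tag{12}$$

**Step 2: joint dissipation.** To apply (F3), temporarily add independent noise $\sqrt{2u}\,dB'$ to $\theta$, with $u>0$. The bounds (2) still hold. Let $\mathcal K_t$ now denote the quantity of Lemma 1 for the law of $\psi_t$ given $\theta_t$, with $U=\beta V(Q_{\theta_t},\cdot)$. Let $\mathcal I_t$ be the corresponding Fisher information.

Apply (3) to $Z=(\theta,\psi)$ with
$$W=\beta V-\tfrac12|\psi|^2-\tfrac{2\beta}\eta F_S.$$
Up to a constant, the quantity being differentiated is $\mathcal H_t-\beta\,\mathbb EV$, where $\mathcal H_t=\mathrm{KL}(\mathrm{law}(Z_t)\|\pi\otimes\gamma)$.

The $\psi$ coordinates contribute $-\mathbb E\,\mathcal I_t$. For the $\theta$ coordinates, $\mathbb E\langle\xi_t^\theta,h\rangle=0$ because $h$ does not depend on $\theta$. By (11), they contribute
$$\begin{aligned}\mathbb E\langle\xi_t^\theta-\nabla_\theta W,\eta h-u\xi_t^\theta\rangle&\le-\eta\,\mathbb E\langle\nabla_\theta W,h\rangle+\tfrac u4\mathbb E|\nabla_\theta W|^2\\&\le\beta\eta M^2-2\beta\,\mathbb EV+O(u).\end{aligned}$$
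We have $\mathcal H_T\ge0$. Also, $\mathbb EV$ is zero at time 0 and at most $2M$ at time $T$. Integrating gives
$$\operatorname{avg}_t\mathbb E\,\mathcal K_t\le\mathcal E'+O(u),\qquad\mathcal E'=\frac{\mathcal H_0+2\beta M}T+\beta\eta M^2.$$

**Step 3: accuracy of the generator.** Let $e=\|P_S-Q_t\|_1\le2$. Then $\sup_v|r_{Q_t}(v)|\le e$. Since the architecture is separating, $e^2\le C\,\mathrm{MMD}^2(P_S,Q_t)$. The argument for (9) gives $e^2\le C\mathcal K_t+Ce\sqrt{\mathcal K_t}$, and therefore $e^2\le C\mathcal K_t$.

Now let $u\to0$. The drifts are locally Lipschitz with linear growth and the noise is additive, so the paths converge almost surely. By bounded convergence, lower semicontinuity of total variation and Fatou's lemma, the original process satisfies
$$\operatorname{avg}_t\mathbb E\|Q_t-P_S\|_1^2\le C\mathcal E',\qquad\operatorname{avg}_t\mathrm{TV}(\mathrm{law}(\psi_t),\gamma)\le7\sqrt{\mathcal E'}.\tag{13}$$

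**Step 4: a chain of adjacent datasets.** Let $S^0$ contain each point $\lfloor m/|\mathcal X|\rfloor$ or $\lceil m/|\mathcal X|\rceil$ times. Put $n=\lceil Am/\sqrt T\rceil\le2Am/\sqrt T$. For $j\le n$, obtain $S^j$ by replacing $j$ copies of one fixed point by another fixed point. Then
$$d_{S^j}\le\frac{|\mathcal X|+4A}{\sqrt T},\qquad\|P_{S^n}-P_{S^0}\|_1\ge\frac{2A}{\sqrt T}.$$
For $T$ large in terms of $A$, there are enough copies to replace, and the smallness assumptions on $\eta$ and $d_S$ hold. With $\eta=A/T$, (12) gives $\mathcal E'\le CA/T$ for every $S^j$.

Consider the test that picks whichever of $P_{S^0}$ and $P_{S^n}$ is closer to $Q_t$. It errs only if $Q_t$ is at distance at least $A/\sqrt T$ from the true one. By (13) and Markov's inequality, its time-averaged error under either dataset is at most $C/A$.

Choose $A$ so that this is at most $1/4$. The time-averaged advantage between $S^0$ and $S^n$ is then at least $1/2$. By the triangle inequality, some pair $S^j,S^{j+1}$ has
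$$\operatorname{avg}_t\mathrm{ADV}(Q_t)\ge\frac1{2n}\ge\frac{\sqrt T}{4Am}.$$
On that pair, (13) gives $\operatorname{avg}_t\mathrm{ADV}(\psi_t)\le14\sqrt{CA/T}$. $\square$

## References

- Abadi, M., et al. 2016. Deep learning with differential privacy. *CCS*.
- Bailey, J.; Piliouras, G. 2019. Multi-agent learning in network zero-sum games is a Hamiltonian system. *AAMAS*.
- Bakry, D.; Gentil, I.; Ledoux, M. 2014. *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Balasubramanian, K.; Chewi, S.; Erdogdu, M.; Salim, A.; Zhang, S. 2022. Towards a theory of non-log-concave sampling. *COLT*.
- Benaïm, M.; Gauthier, C.-E. 2017. Self-repelling diffusions on a Riemannian manifold. *Probab. Theory Relat. Fields*.
- Bie, A.; Kamath, G.; Zhang, G. 2023. Private GANs, revisited. *TMLR*.
- Bogachev, V.; Krylov, N.; Röckner, M.; Shaposhnikov, S. 2015. *Fokker–Planck–Kolmogorov Equations*. AMS.
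- Carlini, N., et al. 2023. Extracting training data from diffusion models. *USENIX Security*.
- Chen, D.; Yu, N.; Zhang, Y.; Fritz, M. 2020. GAN-Leaks. *CCS*.
- Dong, J.; Roth, A.; Su, W. 2022. Gaussian differential privacy. *JRSS B*.
- Föllmer, H. 1986. Time reversal on Wiener space. *Lecture Notes in Math.* 1158.
- Goodfellow, I., et al. 2014. Generative adversarial nets. *NeurIPS*.
- Hardt, M.; Ligett, K.; McSherry, F. 2012. A simple and practical algorithm for differentially private data release. *NeurIPS*.
- Harel, I.; Wolanowsky, Y.; Vardi, G.; Srebro, N.; Soudry, D. 2025. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. *NeurIPS*.
- Hayes, J.; Melis, L.; Danezis, G.; De Cristofaro, E. 2019. LOGAN: Membership inference attacks against generative models. *PoPETs*.
- Heusel, M., et al. 2017. GANs trained by a two time-scale update rule converge to a local Nash equilibrium. *NeurIPS*.
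- Horowitz, J.; Esposito, M. 2014. Thermodynamics with continuous information flow. *Phys. Rev. X*.
- Kulik, A.; Scheutzow, M. 2015. A coupling approach to Doob's theorem. *Rend. Lincei Mat. Appl.*
- Laio, A.; Parrinello, M. 2002. Escaping free-energy minima. *PNAS*.
- Lin, Z.; Sekar, V.; Fanti, G. 2021. On the privacy properties of GAN-generated samples. *AISTATS*.
- Olagoke, L.; Vadhan, S.; Neel, S. 2023. Black-box training data identification in GANs via detector networks. arXiv:2310.12063.
- Pisier, G. 1986. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Sablayrolles, A., et al. 2019. White-box vs black-box: Bayes optimal strategies for membership inference. *ICML*.
- Sebag, I.; Franceschi, J.-Y.; Rakotomamonjy, A.; Allauzen, A.; Atif, J. 2025. On the MIA vulnerability gap between private GANs and diffusion models. arXiv:2509.03341.
- Verdú, S. 2010. Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory*.
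- Yeom, S.; Giacomelli, I.; Fredrikson, M.; Jha, S. 2018. Privacy risk in machine learning. *CSF*.
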